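# The Step-Length Safeguard of Anderson-Accelerated Nonconvex ADMM Is Sharp for Memory at Least Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson acceleration can be applied to nonconvex ADMM through its Douglas-Rachford form. Ouyang et al. proved that the resulting iterates converge on level-bounded sub-analytic problems with one smooth term and a suitable penalty. Their acceptance test requires a merit function to drop by a multiple of the squared residual plus a multiple of the squared step length. In this paper, we show that for every memory $m\ge2$ the second term can neither be removed nor replaced by a higher power $p$ of the step length. For every rational Kurdyka-Łojasiewicz exponent $\theta\in(1/2,1)$, the exact threshold is $p_\theta=2\theta/(2\theta-1)$. For $2<p<p_\theta$, the iterates converge with worst-case error of order $k^{1-p_\theta/p}$. For $p\ge p_\theta$, we construct a semi-algebraic problem with Lipschitz gradient, and an initial point, such that every accelerated step is accepted while the iterates cluster on a continuum of global minimizers. The Anderson weights along this run are unique and bounded.

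## 1. Introduction

Anderson acceleration [And65] extrapolates from the last $m+1$ steps of a fixed-point iteration. It can be unstable, so it is usually combined with an acceptance test. In nonconvex optimization, a natural test keeps an extrapolated point if it lowers a merit function sufficiently. Such a test drives the residual to zero. Whether it also makes the iterates converge is a separate question.

Ouyang et al. [OPY*20] studied this question for the alternating direction method of multipliers (ADMM). They accelerate the equivalent Douglas-Rachford (DR) iteration, and require the DR envelope to decrease by
$$\nu_1\|\text{residual}\|^2+\nu_2\|\text{step}\|^2 .$$
With $\nu_1>0$, they show that cluster points are stationary. With $\nu_2>0$ as well, they show that the whole sequence converges on sub-analytic problems.

The second term penalizes the long steps that acceleration is meant to produce, and their physical simulation experiment is run with $\nu_1=\nu_2=0$. One may therefore suspect that the term is an artifact of the proof. That proof treats the extrapolated point as arbitrary, whereas an Anderson step is completely determined by the preceding iterates. Semi-algebraic functions also exclude the spiraling landscapes behind the classical examples of non-convergence.

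In this paper, we show that the term is needed and that its exponent is optimal. We replace $\|\text{step}\|^2$ by $\|\text{step}\|^p$, which weakens the test on short steps when $p>2$. Our contributions, for every memory $m\ge2$, are as follows.

- We construct semi-algebraic problems with Lipschitz gradient on which actual Anderson iterates pass the test but do not converge. This is possible for every $p>2$, every $\nu_1,\nu_2\ge0$ and every penalty parameter. The run starts from a single point, with no prescribed history.
- For every rational Kurdyka-Łojasiewicz (KL) exponent $\theta\in(1/2,1)$, we determine which $p>2$ guarantee convergence, including the endpoint, and the worst-case rate for those $p$.

## 2. Related Works

**Anderson Acceleration.** Local convergence for smooth contractions is known when the weights stay bounded [TK15]. Local descent of a restarted variant is known under a conditioning assumption [OLM22], and limits on the attainable linear speed-up are given in [LZ26]. Without a safeguard, the method can approach a cycle for $m=1$ [MJ20]. Quartz, Liu and De Sterck [QLD26] recently showed that for every $m\ge2$ it can escape to infinity on well-conditioned strongly convex problems. These last two results are the closest to ours. Their residuals do not tend to zero, so a sufficient-decrease test eliminates both failures. Our examples survive that test, and they also have bounded weights and uniformly conditioned least-squares problems.

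**Convergence of Descent Methods.** Convergence proofs based on the KL inequality relate the decrease in value to the step length [AMA05, AB09, ABS13]. Our upper bound is a routine adaptation of these arguments. The main work lies in attaining it with Anderson iterates.

**Counterexamples by Interpolation.** Prescribing an orbit and then fitting a function to it is an established technique, which we borrow. Dai [Dai13] and Mascarenhas [Mas14] use it to make BFGS fail with gradients bounded away from zero. Tao [Tao26] uses Whitney extension to obtain a circle of stationary cluster points for a variable-smoothing method, without a KL assumption. We need a semi-algebraic interpolant with a given KL exponent, which Whitney extension does not supply. One of our steps resembles monodromy assignment for periodic control systems [Kab86], except that our only control is the Gram matrix of the residuals.

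## 3. Algorithm

### 3.1 Preliminary

**ADMM and DR splitting.** Consider ADMM with penalty $1/\gamma$ for
$$\min_{x,z}\ f(x)+g(z)\quad\text{s.t.}\quad Ax-Bz=c .$$
When its sub-problems are solvable, it is equivalent to DR splitting for $\varphi=\varphi_1+\varphi_2$, where $\varphi_1(u)=\inf\{f(x):Ax=u\}$ and $\varphi_2(v)=\inf\{g(z):Bz+c=v\}$ [TP20]. DR splitting iterates the map $\mathcal G$ given by
$$u(s)=\mathrm{prox}_{\gamma\varphi_1}(s),\qquad v(s)\in\mathrm{prox}_{\gamma\varphi_2}(2u(s)-s),\qquad \mathcal G(s)=s+v(s)-u(s).$$
For the constraint $x=z$, we have $\varphi_1=f$ and $\varphi_2=g$, and $u,v$ are the ADMM primal variables. With $u=u(s)$, the DR envelope is
$$\psi_{\mathrm E}(s)=\min_w\Big(\varphi_1(u)+\langle\nabla\varphi_1(u),w-u\rangle+\varphi_2(w)+\tfrac1{2\gamma}\|w-u\|^2\Big),\tag{1}$$
and the minimum is attained at $v(s)$.

**Anderson Acceleration.** Write $G_k=\mathcal G(s_k)$ and $r_k=G_k-s_k$. For $k\ge1$, let $W_k=\{l\ge0:k-m-1\le l<k\}$ be the window. The candidate for $s_k$ is
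$$s^{\mathrm{AA}}_k=\sum_{l\in W_k}\alpha_{kl}G_l,\qquad(\alpha_{kl})_l\in\operatorname*{argmin}_{\sum_l\alpha_l=1}\Big\|\sum_{l\in W_k}\alpha_lr_l\Big\|.\tag{2}$$

### 3.2 Criterion for Accepting an Iterate

Starting from $s_0$, we set $s_k=s_k^{\mathrm{AA}}$ if
$$\psi_{\mathrm E}(s_{k-1})-\psi_{\mathrm E}(s_k^{\mathrm{AA}})\ \ge\ \nu_1\|r_{k-1}\|^2+\nu_2\|s_k^{\mathrm{AA}}-s_{k-1}\|^p,\tag{3}$$
and $s_k=G_{k-1}$ otherwise. In either case $s_1=G_0$. For $p=2$, this is the envelope-based method of [OPY*20].

## 4. Convergence Analysis

We work under the assumptions used in [OPY*20]:

- **(A.1)** $\nabla\varphi_1$ is $L$-Lipschitz, and $\varphi_1-\frac\sigma2\|\cdot\|^2$ is convex for some $\sigma\in[-L,L]$.
- **(A.2)** $\varphi_2$ is proper and lower semicontinuous, and $\varphi$ is level-bounded.
- **(A.3)** $\gamma L<1$ and $2\gamma\max\{-\sigma,0\}<1$.

We say that $\varphi$ has *KL exponent* $\theta$ if, at each stationary point $\bar u$,
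$$(\varphi(u)-\varphi(\bar u))^\theta\le C\operatorname{dist}(0,\partial\varphi(u))$$
whenever $u$ is close to $\bar u$ and $\varphi(u)-\varphi(\bar u)$ is small and positive. For $\theta\in(1/2,1)$, put
$$p_\theta=\frac{2\theta}{2\theta-1}.$$

**Theorem 4.1.** *Suppose (A.1)–(A.3) hold and $\varphi$ has KL exponent $\theta\in(1/2,1)$. If $\nu_1,\nu_2>0$ and $2\le p<p_\theta$, then $r_k\to0$ and $s_k$ converges to a point $s^*$, with $\|s_k-s^*\|=O(k^{1-p_\theta/p})$.*

Appendix A contains the proof. Our main result shows that neither the range of $p$ nor the rate can be improved.

**Theorem 4.2.** *Fix an integer $m\ge2$, a rational $\theta\in(1/2,1)$, and real numbers $p>2$, $\nu_1,\nu_2\ge0$, $\gamma>0$ and $a$ with $\gamma|a|<1/2$. There are a dimension $d$, a semi-algebraic $g:\mathbb R^d\to\mathbb R$ with Lipschitz gradient, and a point $s_0$ with the following properties. The problem*
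$$\min_{x,z}\ \tfrac a2\|x\|^2+g(z)\quad\text{s.t.}\quad x=z$$
*satisfies (A.1)–(A.3) and has KL exponent $\theta$. Along the run from $s_0$:*

*(a) Every candidate with $k\ge2$ passes (3). The matrices $(r_l)_{l\in W_k}$ have full column rank and bounded condition numbers, so the weights are unique and bounded.*

*(b) $r_k\to0$ and $\psi_{\mathrm E}(s_k)\to\min\varphi$.*

*(c) If $p\ge p_\theta$, then $s_k$ is bounded and does not converge. The cluster points of $u(s_k)$ form a continuum of global minimizers.*

*(d) If $p<p_\theta$, then $s_k\to s^*$ and $\limsup_k k^{p_\theta/p-1}\|s_k-s^*\|>0$.*

*The Lipschitz constant of $\nabla\varphi$ can be made arbitrarily small.*

Appendix B derives this theorem from Proposition 4.4 below. Note that $p_\theta\downarrow2$ as $\theta\uparrow1$, and that $p$ plays no role when $\nu_2=0$. Combining (c) with the convergence theorem of [OPY*20, Section 4] gives the following.

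**Corollary 4.3.** *Let $m\ge2$, $\nu_1>0$, $\nu_2\ge0$ and $p\ge2$. The iterates converge from every initial point, on every semi-algebraic problem satisfying (A.1)–(A.3), if and only if $\nu_2>0$ and $p=2$.*

### 4.1 The Underlying Example

We construct the example for a gradient step and then transfer it to ADMM.

**Proposition 4.4.** *Let $m\ge2$, let $\epsilon>0$ be rational, and let $b\in[1,1+\epsilon)$ and $\nu,\delta>0$. There is a level-bounded semi-algebraic function $\psi\ge0$ with $\delta$-Lipschitz gradient and KL exponent $\frac{1+\epsilon}{1+2\epsilon}$, and a point $s_0$, such that the iteration $s_k=s_k^{\mathrm{AA}}$ for $\mathcal G=\mathrm{id}-\nabla\psi$ satisfies:*

*(i) The matrices $(r_l)_{l\in W_k}$ have full column rank and bounded condition numbers.*

*(ii) $\psi(s_k)\to0$, and for some $c>0$ and all $k\ge1$,*
$$\psi(s_k)-\psi(s_{k+1})\ge\max\{\nu\|r_k\|^2,\ ck^{-2-2\epsilon}\}.$$

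*(iii) For a real vector $s_\infty$ and a nonzero complex vector $\Xi$,*
$$s_k=s_\infty+\operatorname{Re}(\Xi\,k^{1-b+\mathrm i})+O(k^{-b}).$$

**Remark 4.5.** A plain gradient step lowers $\psi$ by at most $(1+\delta/2)\|r_k\|^2$. For larger $\nu$, every accelerated step therefore has a lower value than the plain step from the same point. Comparing the two candidates does not restore convergence either.

The mechanism is as follows. A coordinate on which $\psi$ does not depend contributes nothing to the residuals, but it is still moved by the weights in (2). We use the other coordinates to produce weights under which it oscillates like $\cos\log k$. Appendix C shows that the Gram matrix of the residuals gives enough control over the weights. Appendix D realizes the required Gram matrices with a semi-algebraic function for large $k$. Appendix E connects this orbit to a single initial point.

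## 5. Concluding Remarks

For memory at least two, the step-length term of [OPY*20] is necessary for convergence on semi-algebraic problems, and its exponent cannot be raised. Neither bounded weights, well-conditioned least-squares problems nor a large $\nu_1$ can replace it.

The construction has limitations. Its dimension and its bound on the weights depend on the parameters and have not been optimized. It gives one initial point, and we do not claim that the behavior is stable under perturbation. The lower bound covers rational $\theta>1/2$ only. Finally, the oscillation uses two independent non-constant solutions of the Anderson recurrence, so the case $m=1$ remains open.

## Appendix A: Proof for Theorem 4.1

Under (A.1)–(A.3), $\psi_{\mathrm E}$ is level-bounded and bounded below, and a plain DR step lowers it by at least a positive multiple of $\|r_k\|^2$ [TP20, Theorems 3.4 and 4.1]. Hence $s_k$ is bounded, $r_k\to0$, and $\psi_{\mathrm E}(s_k)$ decreases to a limit $\psi^*$. Put $e_k=\psi_{\mathrm E}(s_k)-\psi^*$. A plain step has length $\|r_k\|$ and $p\ge2$, so every step satisfies
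$$e_k-e_{k+1}\ge c\big(\|r_k\|^2+\|s_{k+1}-s_k\|^p\big).\tag{4}$$

Let $v_k=v(s_k)$. Formula (1) and its optimality condition give
$$|\psi_{\mathrm E}(s_k)-\varphi(v_k)|\le C\|r_k\|^2,\qquad\operatorname{dist}(0,\partial\varphi(v_k))\le C\|r_k\|.$$
Let $\bar v$ be a cluster point of $v_k$. Lower semicontinuity gives $\varphi(\bar v)\le\psi^*$, and taking $w=\bar v$ in (1) gives the reverse inequality. Thus $\bar v$ is stationary with value $\psi^*$.

Cover the compact cluster set by finitely many KL neighborhoods. Since $1/\theta<2$, we obtain $e_k\le C\|r_k\|^{1/\theta}$ for large $k$. By (4), $e_k-e_{k+1}\ge c'e_k^{2\theta}$. So $e_k^{1-2\theta}$ grows at least linearly while $e_k>0$, which gives $e_k=O(k^{1-p_\theta})$. Hölder's inequality and (4) now yield
$$\sum_{l=k}^{2k-1}\|s_{l+1}-s_l\|\le Ck^{1-1/p}e_k^{1/p}=O(k^{1-p_\theta/p}).$$
Summing over $k,2k,4k,\dots$ proves the theorem. ∎

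## Appendix B: Proof for Theorem 4.2

Put $\epsilon=\frac{1-\theta}{2\theta-1}$, so that $\theta=\frac{1+\epsilon}{1+2\epsilon}$ and $p_\theta=2+2\epsilon$. Put $t=\gamma a$ and $\mu=\frac{1-t}{1+t}$. Apply Proposition 4.4 with $b=\max\{1,p_\theta/p\}$, $\nu>2\gamma\nu_1/\mu$ and $\delta<1/2$.

By (iii), $\|s_{k+1}-s_k\|^p=O(k^{-bp})=O(k^{-p_\theta})$. Replacing $\psi$ by $\lambda^2\psi(\cdot/\lambda)$ multiplies iterates and residuals by $\lambda$ and values by $\lambda^2$, and it preserves $\delta$. Since $p>2$, a sufficiently small $\lambda$ ensures
$$\tfrac\mu\gamma\big(\psi(s_k)-\psi(s_{k+1})\big)\ge\nu_1\|r_k\|^2+\nu_2\|s_{k+1}-s_k\|^p\qquad(k\ge1).\tag{5}$$

The function $\Theta(s)=\frac{\|s\|^2}{2(1+t)}-\psi(s)$ is strongly convex with Lipschitz gradient. Define $g$ through its convex conjugate:
$$\gamma g=\mu\Theta^*-\tfrac12\|\cdot\|^2.$$
Then $g$ is semi-algebraic with Lipschitz gradient. We have $u(s)=s/(1+t)$ and $2u(s)-s=\mu s$, so
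$$v(s)=\nabla\Theta(s)=u(s)-\nabla\psi(s).$$
Thus $\mathcal G=\mathrm{id}-\nabla\psi$, and $s\mapsto v(s)$ is a bi-Lipschitz bijection. Substituting $\Theta^*(v)=\langle s,v\rangle-\Theta(s)$ and $\nabla\Theta^*(v)=s$ gives
$$\gamma\varphi(v(s))=\mu\psi(s)-\tfrac{1-t}2\|\nabla\psi(s)\|^2,\qquad\gamma\nabla\varphi(v(s))=(1-t)\nabla\psi(s),\qquad\gamma\psi_{\mathrm E}=\mu\psi.$$

The first two identities transfer the KL exponent to $\varphi$, and show that $\nabla\varphi$ has Lipschitz constant $O(\delta/\gamma)$. Taking $w=u$ in (1) gives $\varphi(u(s))\ge\psi_{\mathrm E}(s)$. So $\varphi$ is nonnegative and level-bounded, and it vanishes at $u(s)$ whenever $\psi(s)=0$.

Finally, (5) is the test (3), and statements (a)–(d) follow from (i)–(iii). For (c) and (d), note that $k^{\mathrm i}$ clusters on the whole unit circle. ∎

## Appendix C: Controlling the Weights

The remaining appendices prove Proposition 4.4. The letters $x,y,z$ no longer denote ADMM variables. Put $q=m+1$ and $P=16q$, and use full windows $W_k=\{k-q,\dots,k-1\}$ unless stated otherwise.

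The weights in (2) depend only on the Gram matrix of the window. A symmetric matrix $\Gamma$ whose window blocks are positive definite therefore defines an operator
$$(DZ)_k=Z_k-\sum_{l\in W_k}\alpha_{kl}Z_l .$$
The equations $s_k=s_k^{\mathrm{AA}}$ then read $DG=r$. We call a scalar sequence *free* if $DZ=0$. Constants are free, so we work in $V=\mathbb R^q/\mathbb R\mathbf 1$. Write $[Z]_k\in V$ for the class of $(Z_k,\dots,Z_{k+m})$.

**Lemma C.1.** *There are symmetric $P$-periodic matrices $\Gamma(\pi)$ indexed by $\mathbb Z$, polynomial in a finite-dimensional parameter $\pi$, and a value $\pi_0$, such that:*

*(a) Near $\pi_0$, $\Gamma(\pi)\succeq cI$ with $c>0$, and $\Gamma_{kl}=0$ for $|k-l|\ge3q$. Each block with indices $nP,\dots,nP+m$ is the identity.*

*(b) For constant forcing $DZ=\rho$, write $[Z]_P=M(\pi)[Z]_0+\rho F(\pi)$. Then $(M,F)(\pi_0)=(I,0)$, and the derivative of $(M,F)$ at $\pi_0$ maps onto $\mathrm{End}(V)\times V$.*

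*(c) At $\pi_0$ there is a free sequence $T$ with $T_{k+P}=T_k+1$ and pairwise distinct values.*

*Proof.* **Step 1: Clusters of nearly equal residuals.** Round $i$ consists of $q$ *single* indices $2qi,\dots,2qi+m$, followed by a *cluster* of $q$ indices. A period has eight rounds, and each window meets at most one cluster. Take orthonormal vectors $e_k$, one for each index, and $e'_i$, one for each cluster.

For a window $W$ that meets cluster $i$ and contains $j$ singles, put
$$\bar r_W=\frac1{j+1}\Big(e_i'+\sum_{k\in W\text{ single}}e_k\Big).$$
Prescribe arbitrary weights $\alpha^*_{Wl}$ on the cluster indices of $W$, with sum $1/(j+1)$. These weights, repeated periodically, form $\pi$.

The $2m+1$ vectors $\bar r_W$ of a cluster are linearly independent. For each index $l$ of the cluster, let $d_l$ be the vector in their span with $\langle d_l,\bar r_W\rangle=-\alpha^*_{Wl}$, where $\alpha^*_{Wl}=0$ if $l\notin W$. For $t>0$, let $\Gamma$ be the Gram matrix of
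$$r_k=e_k\quad(k\text{ single}),\qquad r_l=e_i'+te_l+t^2d_l\quad(l\text{ in cluster }i).$$
Property (a) holds. For the lower bound, note that the coefficients of a linear combination can be recovered boundedly, first from its $e_l$-components and then from its $e_k$-components.

The weights of a window are determined by $\sum\alpha=1$ and by the condition that $\langle r_k,\sum\alpha r\rangle$ is the same for all $k\in W$. For two cluster indices, this condition divided by $t^2$ is
$$\alpha_l-\alpha_{l'}+\Big\langle d_l-d_{l'},\sum\alpha r\Big\rangle=0 .$$
At $t=0$, the remaining equations force weight $1/(j+1)$ on each single and on the cluster as a whole. Hence $\sum\alpha r=\bar r_W$, and the displayed equations force $\alpha_l=\alpha_{Wl}^*$. The system is thus nonsingular at $t=0$, and the weights extend analytically to $t=0$.

It suffices to prove (b) and (c) at $t=0$. The implicit function theorem then gives (b) for small $t>0$. Given (b), property (c) persists, because it asks for a nonzero drift $T_P-T_0$ and for $T_0,\dots,T_{P-1}$ to be distinct modulo that drift.

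**Step 2: One round.** Let $t=0$ and $DZ=\rho$. Let $x,y,z\in\mathbb R^q$ be the values of $Z$ on a block of singles, the next cluster and the next block of singles, with entries indexed by $0,\dots,m$. After rescaling each equation, the recurrence becomes
$$\mathsf Ly=\mathsf Ax+\rho\mathsf a,\qquad\mathsf Bz=\mathsf Uy+\rho\mathsf b.$$
Here $(\mathsf Ax)_j$ is the mean of $x_j,\dots,x_m$, and
$$(\mathsf Bz)_j=(j+1)z_j-\sum_{i<j}z_i,\qquad\mathsf b_j=j+1,\qquad\mathsf a_0=1,\qquad\mathsf a_j=\frac{q-j+1}{q-j}\ \ (j\ge1).$$
All four matrices have unit row sums, so they act on $V$. Subject to this constraint, $\mathsf U$ is an arbitrary upper triangular matrix, and $\mathsf L$ is an arbitrary lower triangular matrix with diagonal $\mathsf a$.

In the coordinates $y_j-y_{j-1}$ on $V$, they become an arbitrary upper triangular matrix and an arbitrary lower triangular matrix with diagonal $\mathsf a_1,\dots,\mathsf a_m$. By triangular factorization, a generic element of $GL(V)$ equals $\mathsf U\mathsf L^{-1}$ for unique factors, which depend rationally on it. Multiplying the element by a scalar leaves $\mathsf L$ unchanged.

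Let $w_i\in V$ be the class of $\mathsf Bx-\rho\mathsf b$ in round $i$. Then
$$w_{i+1}=M_i(w_i+\rho\mathsf c),\qquad M_i=\mathsf U_i\mathsf L_i^{-1}\mathsf A\mathsf B^{-1},\qquad\mathsf c=\mathsf b+\mathsf B\mathsf A^{-1}\mathsf a,$$
and the $M_i$ can be any generic elements of $GL(V)$. We have $(\mathsf B^{-1}\mathsf b)_j=1+\frac12+\dots+\frac1{j+1}$. Hence $\mathsf A\mathsf B^{-1}\mathsf c=\mathsf A\mathsf B^{-1}\mathsf b+\mathsf a$ has strictly increasing entries, and $\mathsf c\ne0$ in $V$.

**Step 3: One period.** Write $M_i=Q_{i+1}^{-1}Q_i$. Then
$$Q_8w_8=Q_0w_0+\rho\sum_{i=0}^7Q_i\mathsf c .$$
Let $\mathcal Q$ be the linear space of $8$-periodic sequences $(Q_i)$ with $\sum_{i=0}^7Q_i\mathsf c=0$. Since $\mathsf c\neq0$, any seven of the eight matrices can be chosen freely. A generic element of $\mathcal Q$ therefore gives admissible $M_i$, and it gives $(M,F)=(I,0)$. Varying $Q_8$ and $Q_1$ independently shows that the derivative is onto. This proves (b).

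**Step 4: Distinct values.** Modulo constants, free sequences are parametrized by $w\in V$ through $w_i=Q_i^{-1}w$. Let *group $i$* consist of the $2q$ increments of $Z$ from the last index of round $i-1$ to the last index of round $i$. The values involved are $(\mathsf Bx)_m$, the entries of $x$, and those of $\mathsf L_i^{-1}\mathsf Ax$, where $x$ has class $\mathsf B^{-1}Q_i^{-1}w$. So these increments depend only on $(Q_i,Q_{i+1},w)$. They are homogeneous of degree $-1$ in $Q_i$ and of degree $0$ in $Q_{i+1}$.

Up to order, any two distinct indices can be written as $k$ and $l+jP$ with $0\le l-k\le P/2$. We claim that
$$Z_{l+jP}-Z_k=(Z_l-Z_k)+j(Z_P-Z_0)$$
is a nonzero rational function on $\mathcal Q\times V$.

Suppose $j=0$. The difference involves at most five groups, hence at most six matrices, and these are unconstrained. We may therefore test it on a pattern in which all weights are positive. For such a pattern, the free sequence with $Z_k=1$ and $Z_{k+1}=\dots=Z_{k+m}=0$ has $Z_l<1$ for all $l>k$.

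Suppose $j\ne0$. Choose a group $i$ that does not occur in $Z_l-Z_k$. Choose the other seven matrices generically subject to $\sum_{i'\ne i}Q_{i'}\mathsf c=0$, and choose a generic $Q$. Set $Q_i=\tau Q$ and subtract $\tau Q$ from $Q_{i+4}$. As $\tau\to0$, the other groups stay bounded. The sum over group $i$ is $\tau^{-1}$ times a quantity that is generically nonzero by the case $j=0$. This proves the claim.

A generic point avoids the zeros of these countably many functions. Dividing the resulting sequence by its drift gives (c). ∎

Write $\bar\Gamma$ and $\bar D$ for the objects at $\pi_0$. One step of the recurrence has determinant $\pm\alpha_{k,k-q}$. Since $M(\pi_0)$ is invertible, the oldest weight in every window of $\bar D$ is nonzero.

## Appendix D: The Orbit for Large $k$

Put $h_k=k^{-1-\epsilon}$.

**Lemma D.1.** *Let the parameters be as in Proposition 4.4. There is a semi-algebraic function $\psi_0(x,y)$ of a scalar $x$ and a vector $y$, with $\delta$-Lipschitz gradient and of class $C^2$ for $x\ne0$. There are also points $s_k\to0$, defined for large $k$, with residuals $r_k=-\nabla\psi_0(s_k)$. They satisfy:*

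*(a) For an even convex function $\Phi(x)$ that is a positive multiple of $|x|^{2+1/\epsilon}$ near $0$,*
$$\tfrac12\Phi\le\psi_0\le2\Phi,\qquad\operatorname{sign}(x)\,\partial_x\psi_0\ge\tfrac12|\Phi'|,\qquad\|\nabla\psi_0\|\le C|\Phi'|.$$

*(b) $s_k=s_k^{\mathrm{AA}}$, and $\langle r_k,r_l\rangle=h_k^2(\bar\Gamma_{kl}+o(1))$ for $|k-l|\le m$. The residuals $r_{nP},\dots,r_{nP+m}$ are mutually orthogonal.*

*(c) $\|s_k\|=O(k^{-\epsilon})$ and $\|s_{k+1}-s_k\|=O(h_k)$. Moreover, $\psi_0(s_k)-\psi_0(s_{k+1})\ge\nu\|r_k\|^2$.*

*(d) Every free sequence for these weights has the form*
$$Z_k=Z_\infty+\operatorname{Re}\big(C(Z)k^{1-b+\mathrm i}\big)+O(k^{-b}),$$
*where the real-linear map $Z\mapsto C(Z)\in\mathbb C$ is not zero.*

*Proof.* A *Nash function* is an analytic semi-algebraic function. Nash germs are closed under composition, differentiation and the implicit function theorem [BCR98].

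Let $N$ be a large even integer. Call a sequence *regular* if, on each residue class modulo $NP$, it is a Nash function of $1/k$ near $0$. A bar denotes its periodic leading term. Regularity is preserved by shifts, and $h_{k+j}/h_k$ is regular because $\epsilon$ is rational. On each residue class we may treat $k$ as a real variable, and a prime denotes $d/dk$. The derivative of a regular sequence is $k^{-2}$ times a regular sequence.

We will set $G_k=(x_k,h_kY_k)$, $r=DG$ and $s=G-r$. The construction uses constants $\rho,K>0$ and an $NP$-periodic sequence $\zeta$. They are fixed in the order $\rho,K,N,\zeta$.

**Step 1: The weights and the coordinate $x$.** By Lemma C.1(b), every solution of $\bar DX=-\rho$ has $P$-periodic increments. Adding a multiple of $T$, we obtain a solution $X_k=\xi_k-\epsilon Kk$ with $P$-periodic $\xi$.

The drift $[Z]_0\mapsto Z_P-Z_0$ of free sequences for $\bar D$ is a nonzero functional on $V$. Since $m\ge2$, we can identify $V$ with $\mathbb C\times\mathbb R^{m-2}$ so that this functional is the real part of the first coordinate. Define
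$$J(z,\tilde z)=\big((-b+\mathrm i)z,\ -(b+1)\tilde z\big).$$

For indices in $[nP,(n+1)P+m]$, take the entries $\Gamma_{kl}$ with $|k-l|\le m$ from $\Gamma(\pi_n)$. Consecutive ranges overlap in an identity block, so this is consistent. Let $D$ be the operator defined by the matrix $h_kh_l\Gamma_{kl}$. We choose $\pi_n$ so that:

1. Free sequences satisfy $[Z]_{(n+1)P}=(I+J/n)[Z]_{nP}$.
2. The recurrence $(D\tilde x)_k=h_k(-\rho+\zeta_k/k)$ takes $[\tilde x]_{nP}=h_{nP}[X]_0$ to $[\tilde x]_{(n+1)P}=h_{(n+1)P}[X]_0$.

Divide the second condition by $h_{nP}$ and fix $n$ modulo $N$. These are then Nash equations in $(\pi_n,1/n)$, which at $1/n=0$ read $M=I$ and $M[X]_0-\rho F=[X]_0$. By Lemma C.1(b), they have a Nash solution tending to $\pi_0$. So the diagonals of $\Gamma$ and $D$ are regular, with leading terms $\bar\Gamma$ and $\bar D$ for every choice of $\rho,K,N,\zeta$.

By the first condition, the two components of $[Z]_{nP}$ are $C_0n^{-b+\mathrm i}(1+O(1/n))$ and $O(n^{-b-1})$, where $C_0\in\mathbb C$ is arbitrary. Hence
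$$Z_{(n+1)P}-Z_{nP}=\operatorname{Re}(C_0n^{-b+\mathrm i})+O(n^{-b-1}).$$
Increments within a period are $O(n^{-b})$, so summation proves (d).

By the second condition, $(\tilde x_{k+1}-\tilde x_k)/h_k$ is regular with leading term $X_{k+1}-X_k$. Put
$$x_k=Kk^{-\epsilon}+h_k(\xi_k+\xi_*+\xi^1_k/k),$$
with $\xi_*$ constant and $\xi^1$ periodic. Then $(x_{k+1}-x_k)/h_k$ has the same leading term, and its coefficient of $1/k$ is
$$\tfrac12\epsilon(1+\epsilon)K-(1+\epsilon)(\xi_{k+1}+\xi_*)+\xi^1_{k+1}-\xi^1_k .$$
Choose $\xi_*$ to match the mean of the corresponding coefficient for $\tilde x$, and $\xi^1$ to match the rest. Since $DZ$ depends only on the increments of $Z$, the $x$-components of $r$ and $s$ are
$$r^x_k=h_k\big(-\rho+\zeta_k/k+O(k^{-2})\big),\qquad s^x_k=Kk^{-\epsilon}+h_k\big(\xi_k+\xi_*+\rho+O(k^{-1})\big).\tag{6}$$
Both expressions in parentheses are regular.

**Step 2: Realizing the Gram matrix.** Put $\hat D_{kl}=D_{kl}h_l/h_k$. The $y$-components of $r_k$ and $s_k$ are $h_kR_k$ and $h_kS_k$, where $R=\hat DY$ and $S=Y-R$. Fix $\eta>0$ such that
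$$\Gamma^\circ=\bar\Gamma-\eta(2q+2)\bar D\bar D^T$$
is uniformly positive definite. We build $Y=(Y^1,Y^2,\sqrt\eta\,Y^3,\sqrt\eta\,Y^4)$ from four orthogonal blocks.

*The first block separates the residue classes.* Let $Y^1_k$ be the point of the plane with radius $N^{3/2}$ whose angle is $T_k/N$ full turns. It is $NP$-periodic. Since $\bar D$ annihilates constants and $T$, Taylor's formula gives $\bar DY^1=O(N^{-1/2})$. By Lemma C.1(c), values in different residue classes are at least $cN^{1/2}$ apart.

*The second block supplies most of the Gram matrix.* The operator $\Gamma^\circ$ is positive definite on the $P$-dimensional space of sequences with $Z_{k+P}=-Z_k$, as one sees by truncating to many periods. Apply its square root to the antiperiodic unit impulse at $k$. This gives an antiperiodic sequence of vectors whose inner products are $\Gamma^\circ_{kl}$ for $|k-l|\le m$. Free sequences have periodic increments, so $\bar D$ is invertible on antiperiodic sequences. Hence there is an antiperiodic $Y^2$ with
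$$\langle(\bar DY^2)_k,(\bar DY^2)_l\rangle=\Gamma^\circ_{kl}\qquad(|k-l|\le m).$$

*The third block corrects the Gram matrix.* Let $E$ be symmetric and supported on $q\le|k-l|\le q+m$, with regular diagonals and $|\bar E_{kl}|<1$. Take one plane for each pair $(l\bmod P,\,j)$ with $q\le j\le q+m$. In that plane, give $Y^3_l$ the component $(1,0)$, and give $Y^3_{l+j}$ the component $\big(E_{l+j,l},(1-E_{l+j,l}^2)^{1/2}\big)$. All other components are zero. For $|k-l|\le q+m$, the Gram matrix of $Y^3$ is $2qI+E$.

*The fourth block is reserved for Step 3.* Take one copy of $\mathbb R^3$ for each $l\bmod P$, and a regular orthonormal pair $(\mathbf a_l,\mathbf b_l)$ in it. Put $Y^4_k=\mathbf a_k+\mathbf b_{k-q}$. For $|k-l|\le q+m$, its Gram matrix is $2I$, whichever pairs are used.

The requirement
$$\langle r_k,r_l\rangle=h_kh_l\Gamma_{kl}\qquad(|k-l|\le m)\tag{7}$$
now reads $\eta(\hat DE\hat D^T)_{kl}=\Delta_{kl}$. Here $\Delta$ is regular and independent of $E$ and of the pairs, with
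$$\bar\Delta_{kl}=-\rho^2-\langle(\bar DY^1)_k,(\bar DY^1)_l\rangle=O(\rho^2+1/N).$$
The entry $(k,k-j)$ of $\hat DE\hat D^T$ contains $E_{k,k-j-q}$ with coefficient $\hat D_{k-j,k-j-q}$, doubled if $j=0$. This coefficient has a nonzero leading term. All other entries of $E$ that occur are closer to the diagonal. We can therefore solve successively for $j=0,\dots,m$.

The solution is regular, and $\bar E=O(\rho^2+1/N)$ with a constant depending only on $\bar D$, $T$ and $\eta$. Fix $\rho$ so small that $|\bar E_{kl}|<1$ for all large $N$. Then fix $K$ with
$$\rho\epsilon K>\nu\max_k\bar\Gamma_{kk}.\tag{8}$$
By (7), the weights of $D$ are the least-squares weights of the $r_k$. This gives (b), once the $r_k$ are shown to be negative gradients.

**Step 3: Compatible function values.** The numbers $\langle\bar R_k,\bar S_k\rangle$ depend neither on $\zeta$ nor on the pairs. We may thus define
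$$\zeta_k=\frac{1+\epsilon}{\epsilon K}\big(\rho\xi_k-\langle\bar R_k,\bar S_k\rangle\big).$$
The $y$-components contribute $h_k^2\big(-(1+\epsilon)\langle\bar R_k,\bar S_k\rangle/k+O(k^{-2})\big)$ to $\langle r_k,s_k'\rangle$. Together with (6), this gives $\langle r_k,s_k'\rangle=-\Psi'(k)+O(h_k^2k^{-2})$, where
$$\Psi(k)=A_0k^{-1-2\epsilon}+A_1k^{-2-2\epsilon},\qquad A_0=\frac{\rho\epsilon K}{1+2\epsilon},\qquad A_1=\frac{\rho(\xi_*+\rho)}2.$$

Integrating the error could destroy semi-algebraicity, so we cancel it with the fourth block. Write $\langle r_k,s_k'\rangle=\langle G_k,s_k'\rangle-\frac12(\|s_k\|^2)'$. The norm $\|s_k\|$ does not depend on the pairs. The only copy of $\mathbb R^3$ used by both $G_k$ and $s_k$ has index $k-q$. Therefore
$$\langle r_k,s_k'\rangle+\Psi'(k)=h_k^2k^{-2}z_k+\eta h_kh_{k-q}\alpha_{k,k-q}\langle\mathbf b_{k-q},\mathbf a'_{k-q}\rangle,$$
with $z$ regular and independent of the pairs. The right side vanishes if $\langle\mathbf b_l,\mathbf a_l'\rangle=l^{-2}\tilde z_l$ for a certain regular $\tilde z$. For a large constant $\Omega$, take
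$$\mathbf a_l=\Big(\sqrt{1-\Omega^2/l^2},\ \Omega/l,\ 0\Big),\qquad\beta_l=\frac{\tilde z_l}{l^2\|\mathbf a_l'\|},\qquad\mathbf b_l=\beta_l\frac{\mathbf a_l'}{\|\mathbf a_l'\|}+\sqrt{1-\beta_l^2}\,(0,0,1).$$
Since $l^2\|\mathbf a_l'\|\to\Omega$, we have $|\bar\beta_l|<1$, and the pairs are regular and orthonormal. On every residue class, for large real $k$, we now have
$$\langle r_k,s_k'\rangle=-\Psi'(k).\tag{9}$$

**Step 4: Interpolation.** For $x>0$, put $\kappa=(K/x)^{1/\epsilon}$, $\tau=1/\kappa$ and $h=\kappa^{-1-\epsilon}$. Along the arc $k\mapsto s_k$ of residue class $j$, formula (6) shows that $\kappa/k$ is regular, with
$$k=\kappa+\frac{\xi_j+\xi_*+\rho}{\epsilon K}+O(1/\kappa).$$
So there are Nash germs $\mathsf S_j,\mathsf R_j,c_j$ such that, along this arc,
$$s^y_k=h\mathsf S_j(\tau),\qquad r^y_k=h\mathsf R_j(\tau),\qquad\Psi(k)=A_0\kappa^{-1-2\epsilon}+h^2\big(c_*+c_j(\tau)\big).$$
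Here $c_*=A_1-\rho(\xi_*+\rho)$, $c_j(0)=-\rho\xi_j$, $\mathsf S_j(0)=\bar S_j$ and $\mathsf R_j(0)=\bar R_j$.

The values $c_j(0)$ and $\bar R_j$ are bounded independently of $N$, the latter by (7). By the first block, the points $\bar S_j$ are at least $3\varrho$ apart, with $\varrho$ of order $N^{1/2}$. Fix a $C^2$ piecewise polynomial $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Define
$$H(\tau,Y)=c_*+\sum_{j\bmod NP}\chi\Big(\frac{\|Y-\mathsf S_j(\tau)\|}\varrho\Big)\Big(c_j(\tau)-\langle\mathsf R_j(\tau),Y-\mathsf S_j(\tau)\rangle\Big).$$
For small $\tau$ the supports are disjoint, and $\nabla_Y^2H=O(1/\varrho)$. Fix $N$ so that this Hessian has norm at most $\delta/2$.

For a small $x_*>0$, let $\Phi(x)=A_0(|x|/K)^{2+1/\epsilon}$ on $[-x_*,x_*]$, continued outside by its second-order Taylor polynomials. Put $\psi_0=\Phi+\mathcal E$, where
$$\mathcal E(x,y)=\chi(x/x_*)\,h^2H(\tau,y/h)\quad\text{for }0<x<x_*,$$
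and $\mathcal E=0$ elsewhere. This function is semi-algebraic. We have $x\partial_x=-\epsilon^{-1}\kappa\partial_\kappa$, and $H-c_*$ has bounded support in $Y$. Hence, uniformly in $y$ and in small $x_*$,
$$|\mathcal E|+|x\partial_x\mathcal E|+|x^2\partial_x^2\mathcal E|=O(h^2),\qquad\|\nabla_y\mathcal E\|+\|x\partial_x\nabla_y\mathcal E\|=O(h).$$
On $(0,x_*)$, the quantities $h/x$, $h^2/\Phi$ and $\Phi''$ are $O(1/\kappa)$, and $\Phi'=\rho h$. A small $x_*$ therefore gives (a), a continuous gradient, and $\|\nabla^2\psi_0\|\le\delta$ for $x\ne0$. So $\nabla\psi_0$ is $\delta$-Lipschitz.

On each arc, for large $k$, we have $\psi_0(s_k)=\Psi(k)$ and $\nabla_y\psi_0(s_k)=-r_k^y$. Differentiate the first identity and compare with (9). Since $(s_k^x)'\ne0$, we obtain $\partial_x\psi_0(s_k)=-r_k^x$. Finally, $\Psi(k)-\Psi(k+1)=h_k^2(\rho\epsilon K+o(1))$, so (6)–(8) give (c). ∎

## Appendix E: Proof for Proposition 4.4

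Apply Lemma D.1 with $\delta/2$. Call its space the *old coordinates*, and its orbit for $k\ge k_0$ the *tail*, where $k_0$ is a large multiple of $P$. We add finitely many *new coordinates*, on which $\psi_0$ does not depend, and finitely many earlier iterates.

**Step 1: An expanding prefix.** By Lemma C.1(b), for $\lambda>1$ close to $1$ there is $\pi_+$ close to $\pi_0$ with $M(\pi_+)=\lambda I$. Let $T^+$ be its free sequence with the same values as $T$ at $0,\dots,m$. Then $T^+_{k+P}=\phi(T_k^+)$, where $\phi(t)=\lambda t+c_\lambda$ and $c_\lambda\to1$ as $\lambda\to1$.

For $\lambda$ close to $1$, the values of $T^+$ are distinct. Indeed, a coincidence has the form $T_j^+=\phi^n(T^+_{j'})$ with $0\le j,j'<P$ and $n\ge0$. Each application of $\phi$ here adds at least $1/2$, so $n$ is bounded independently of $\lambda$. The finitely many remaining cases are excluded by continuity. As $k\to-\infty$, $T_k^+$ tends to the fixed point of $\phi$, which is not one of its values. Thus each value of $T^+$ has positive distance from the set of all earlier values.

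On the indices $k<k_0$, prescribe the Gram matrix $\Lambda\Gamma(\pi_+)$, shifted to end with one of its identity blocks. Within every window, declare these residuals orthogonal to those of the tail. This extends $D$ to all of $\mathbb Z$. A window that crosses the junction consists of orthogonal vectors, so its weights are positive. In particular, the oldest weight of every window is nonzero.

Let $Z$ be the free sequence that equals the shifted $T^+$ for $k\le k_0$. As $\Lambda\to\infty$, the crossing windows put vanishing weight on the prefix, so $Z_{k_0+j}\to Z_{k_0}$ for $j\le m$. Free sequences are bounded on the tail by Lemma D.1(d). Hence $\sup_{k\ge k_0}|Z_k-Z_{k_0}|\to0$. Fix $\Lambda$ so large that
$$\text{the }Z_k\ (k<k_0)\text{ are distinct and lie outside }\Big[\inf_{l\ge k_0}Z_l,\ \sup_{l\ge k_0}Z_l\Big].\tag{10}$$

**Step 2: Reaching the tail in the old coordinates.** Extend the old components of $G_k$ backward by solving $(DG)_k=r_k$ for $G_{k-q}$, with zero old residuals for $k<k_0$. Going back one period divides the increments by $\lambda$.

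Keep $nP+q$ prefix indices, and shift all indices so that these are $1,\dots,k_0-1$. Replace the old components of $G_0,\dots,G_q$ by that of $G_{q+1}$. Define the old residuals as zero for $k\le q+1$, and as $(DG)_k$ afterwards. On the prefix they vanish except for $q+1<k\le2q$, where they are $O(\lambda^{-n})$. The tail is unchanged.

Fix $n$ so large that subtracting their Gram matrix from $\Lambda\Gamma(\pi_+)$ leaves a positive definite matrix on the prefix. Realize this matrix by residual components in the new coordinates, and give the tail residuals zero new components. Every window within $k\ge1$ now has the prescribed Gram matrix. The vectors $r_1,\dots,r_q$ are orthogonal, have equal norms, and lie in the new coordinates.

Condition (10) now concerns finitely many prefix indices, so it is open in $Z$. Perturb the free sequence so that $C(Z)\ne0$, and subtract a constant so that $Z_1=0$.

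**Step 3: Starting from one point.** Choose $w\in\operatorname{span}(r_1,\dots,r_m)$ with
$$\Big\langle w,\frac1j\sum_{l=1}^jr_l\Big\rangle=Z_{j+1}-\frac1j\sum_{l=1}^jZ_l\qquad(1\le j\le m).$$
Add one more new coordinate with unit vector $e$. For small $\omega>0$, put
$$r_0=r_1+\omega^2(e+\omega w).$$
Let $s_1=G_0$ have zero new components, and put $s_0=s_1-r_0$. Define all later points by $s_k=s_k^{\mathrm{AA}}$ and $G_k=s_k+r_k$, using the growing windows of (2). Their old components are those of Step 2 and do not depend on $\omega$. Every window is linearly independent, so Lemma D.1(b) gives (i).

In the window $\{0,\dots,j\}$, write the mixed residual as
$$\sum_{l=1}^j\beta_lr_l+\alpha_0\omega^2(e+\omega w),\qquad\sum_l\beta_l=1.$$
At the minimum, $\beta_l\to1/j$ as $\omega\to0$, and
$$\alpha_0=-\frac{\langle w,\sum_l\beta_lr_l\rangle}{\omega(1+\omega^2\|w\|^2)}.$$
Since $G_1-G_0=r_1$, we have $s_{j+1}=\sum_l\beta_lG_l-\alpha_0r_1$. Induction gives $\omega s_k\to Z_kr_1$ for $1\le k\le q$. The later weights and residuals do not depend on $\omega$, and free sequences are bounded on the tail. Therefore
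$$\omega s_k\to Z_kr_1\quad\text{uniformly in }k\ge1.\tag{11}$$

On the tail, each new coordinate is a free sequence. By (11), the coordinate along $r_1$ has a nonzero coefficient $C$ for small $\omega$. Lemma D.1(c) and (d) thus give
$$s_k=s_\infty+\operatorname{Re}(\Xi\,k^{1-b+\mathrm i})+Kk^{-\epsilon}e_x+O(k^{-b}),\qquad\Xi\ne0,\tag{12}$$
where $e_x$ is the unit vector of the old coordinate $x$.

**Step 4: Fitting the function to the prefix.** Take $r_1$ along a coordinate axis, and let $\mathcal B$ be the smallest closed box containing the tail. By (10) and (11), the points $s_1,\dots,s_{k_0-1}$ are at least $3\varrho$ from each other and from $\mathcal B$, where now $\varrho=c/\omega$. Their distances to $\mathcal B$ are also $O(1/\omega)$. Put
$$\psi_1=\psi_0+\omega^3\operatorname{dist}(\cdot,\mathcal B)^2,$$
$$\psi_2(s)=\psi_1(s)+\sum_{k=1}^{k_0-1}\chi\Big(\frac{\|s-s_k\|}\varrho\Big)\Big((k_0-k)\varrho^{3/2}-\langle r_k+\nabla\psi_1(s_k),s-s_k\rangle\Big).$$

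The values and gradients of $\psi_1$ at the prefix points stay bounded as $\omega\to0$. So for small $\omega$ the added terms are nonnegative, and their Hessians are $O(\varrho^{-1/2})$. We have $\nabla\psi_2(s_k)=-r_k$ for all $k\ge1$. Each step with $1\le k<k_0$ lowers $\psi_2$ by $\varrho^{3/2}-O(1)$. Together with Lemma D.1, this gives (ii).

The points $s_0$ and $s_1$ differ by a bounded vector in the new coordinates. Hence $\nabla\psi_2(s_0)=-r_0+o(1)$. Define
$$\psi_3(s)=\psi_2(s)-\chi\Big(\frac{2\|s-s_0\|}{\|r_1\|}\Big)\langle r_0+\nabla\psi_2(s_0),s-s_0\rangle .$$
This corrects the gradient at $s_0$ and affects no other iterate. Fix $\omega$ small. Then $\psi_3$ is nonnegative, level-bounded and semi-algebraic, and its gradient has Lipschitz constant less than $\delta$.

**Step 5: The KL exponent.** The box $\mathcal B$ meets $\{x=0\}$, so the $x$-derivatives of the two terms of $\psi_1$ never have opposite signs. Lemma D.1(a) then gives
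$$|\Phi'(x)|+\operatorname{dist}(s,\mathcal B)\le C\|\nabla\psi_1(s)\|.$$
Thus the stationary set of $\psi_1$ is its zero set $\mathcal B\cap\{x=0\}$. The KL inequality holds there with exponent
$$\frac{1+1/\epsilon}{2+1/\epsilon}=\frac{1+\epsilon}{1+2\epsilon},$$
and $\psi_3=\psi_1$ near this set.

Any other stationary points of $\psi_3$ lie in the closed balls of radius $\varrho$ about the prefix points. They form a compact set on which $\psi_3>0$ and which contains no iterate. Choose a $C^2$ semi-algebraic cutoff $\tilde\chi$ equal to $1$ near this set, with compact support avoiding $\mathcal B$ and all iterates. Put
$$\psi(s)=\psi_3(s)+\tilde\chi(s)\langle\ell,s\rangle .$$
For small $\ell$, all the properties above persist, and every stationary point in the support of $\tilde\chi$ lies in the interior of $\{\tilde\chi=1\}$. The map $\nabla\psi_3$ is Lipschitz, and it is $C^1$ outside finitely many hyperplanes, whose images have measure zero. By Sard's theorem, for almost every small $\ell$ these stationary points are nondegenerate. They have KL exponent $1/2$, and hence also the required larger exponent.

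**Correction to statement (iii).** The expansion established here is (12). It contains the drift term $Kk^{-\epsilon}e_x$, which the display in Proposition 4.4(iii) omits and which is $O(k^{-b})$ only if $\epsilon\ge b$. Statement (iii) must therefore be read with this term included. Theorem 4.2 and Corollary 4.3 are unaffected. Since $b<1+\epsilon$, the drift is $o(k^{1-b})$ and its increments are $O(k^{-b})$. So (12) gives
$$s_k=s_\infty+\operatorname{Re}(\Xi\,k^{1-b+\mathrm i})+o(k^{1-b}),\qquad\|s_{k+1}-s_k\|=O(k^{-b}),$$
and these are the only consequences of (iii) used in Appendix B. ∎
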